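\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}
\title{Multi-shot matchgate shadows:\\ fermionic partial tomography with logarithmically many circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard schemes for measuring the $k$-body reduced density matrix of an $n$-mode fermionic state run at least of order $n^k$ distinct circuits, and this is unavoidable for Clifford circuits. We show that, for fixed $k$, only $\mc O(\epsilon^{-2}\log n)$ Haar-random matchgate circuits, each repeated many times, suffice to estimate every element to accuracy $\epsilon$. The state is arbitrary, no ancilla is used, and the total number of shots stays at the near-optimal value $\mc O(n^k\epsilon^{-2}\log n)$. The proof rests on an exact variance formula for multi-shot matchgate shadows. It shows that a Majorana monomial of degree $2k$ has squared cross-shadow-norm $\mc O(k)$, uniformly in $n$, while its squared shadow-norm is $\binom{2n}{2k}/\binom nk$. For a general even observable $O$, the variance caused by reusing a circuit is $\mc O(\|O\|_2^2/n)$, so a single random matchgate circuit estimates a fidelity with error $\mc O(n^{-1/2})$. We also prove that any deterministic list of matchgate circuits for this task has size $\Omega(n^k)$, and that the $\epsilon^{-2}$ scaling is optimal for linear estimators.
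\end{abstract}

\section{Introduction}
Energies, forces and correlation functions of a fermionic system are determined by its few-body reduced density matrices. Estimating the $k$-body reduced density matrix ($k$-RDM) of an $n$-mode state is therefore a basic task in quantum simulation. It amounts to estimating all even Majorana monomials of degree at most $2k$. For fixed $k$ there are $\Theta(n^{2k})$ of them, and only $\mc O(n^k)$ can commute with each other. Bonet-Monroig, Babbush and O'Brien \cite{bonet} deduced that $\Omega(n^k)$ distinct Clifford circuits are necessary, and gave matching schedules for $k\le2$. Shadow estimation \cite{huang} with random matchgate circuits, that is, fermionic Gaussian unitaries, solves the task with $\mc O(n^k\epsilon^{-2}\log n)$ shots and a new circuit for each shot \cite{zhao,wan}. This number of shots is optimal for single-copy measurements up to the logarithm \cite{king}.

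Compiling and loading a new circuit usually costs much more than repeating one. Zhou and Liu \cite{zhou} and Helsen and Walter \cite{helsen} therefore analyzed multi-shot shadow estimation, where each of $M$ random circuits is run $K$ times; see also Ref.~\cite{seif}. Zhou and Liu bounded the variance that remains at large $K$ by a quantity they called the cross-shadow-norm. For Pauli observables under random Pauli measurements they found that it equals the ordinary shadow-norm, so that reuse gives nothing in the worst case. Random Clifford measurements behave similarly. Reuse does help for observables of bounded Frobenius norm if the ensemble is a unitary $4$-design or is doped with $T$ gates \cite{helsen,chenzhu}, but RDM elements have exponentially large Frobenius norm. Zhou and Liu left the fermionic case open. Since then, single-shot variances of matchgate shadows have been sharpened \cite{west}, and Nappi, Kiser and \v{S}imkovic \cite{nappi} have observed numerically that overlap estimates tolerate circuit reuse in large systems.

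In this work, we determine the variance of multi-shot matchgate shadows exactly (Theorem~\ref{th:exact}). The main consequence is that \emph{the number of circuits needed for the whole $k$-RDM drops from $n^k$ to $\epsilon^{-2}\log n$, at the price of a constant factor in the number of shots} (Theorem~\ref{th:maj} and Corollary~\ref{co:rdm}). Table~\ref{tab} compares the costs. For general observables we show that the variance due to reuse is suppressed by a power of $n$ (Theorem~\ref{th:gen}), which accounts for the trend seen in Ref.~\cite{nappi}. Finally, we show that the saving disappears if the circuits are deterministic or Clifford, and that its dependence on $\epsilon$ is optimal for linear estimators (Theorem~\ref{th:low}).

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Scheme & Distinct circuits & Total shots\\
\hline
Commuting groups, $k\le 2$ \cite{bonet} & $\Theta(n^k)$ & $\mc O(n^k\epsilon^{-2}\log n)$\\
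Single-shot matchgate shadows \cite{zhao,wan} & one per shot & $\mc O(n^k\epsilon^{-2}\log n)$\\
This work & $\mc O(\epsilon^{-2}\log n)$ & $\mc O(n^k\epsilon^{-2}\log n)$\\
\hline
\end{tabular}
\caption{Cost of estimating every element of the $k$-RDM to accuracy $\epsilon$, for fixed $k$ and constant confidence.}
\label{tab}
\end{table}

So few circuits cannot span the space of $k$-body observables. They work for a different reason. One random matchgate basis reveals about $n^k$ linear combinations of the $n^{2k}$ unknown expectation values. The anticommutation relations force the vector of unknowns to have squared length only $\mc O(n^k)$, whatever the state. These two powers of $n$ cancel, so one basis gives an estimate of each coordinate with bounded variance. The linear combinations are strongly dependent, since they are all minors of one orthogonal matrix, and the exact formula is what controls this dependence.

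Other approaches reduce the number of circuits in different senses. Basis rotation grouping measures a single known Hamiltonian \cite{huggins}. Reconstruction of the $2$-RDM from few orbital rotations under $N$-representability constraints has been studied numerically \cite{avdic}. The joint measurements of Refs.~\cite{mcnulty,majsak} use few matchgate unitaries, but precede them by a new random Majorana monomial in every shot. Here the entire circuit is fixed during its $K$ shots, and the estimator is the usual one.

\section{Multi-shot matchgate shadow estimation}
Let $\gamma_1,\dots,\gamma_{2n}$ be the Majorana operators of $n\ge2$ modes, represented on $n$ qubits by the Jordan--Wigner transformation, and let $D=2^n$. For $S=\{a_1<\dots<a_{2k}\}\subseteq[2n]$, the monomial
\begin{equation}
P_S=(-\mathrm i)^k\gamma_{a_1}\cdots\gamma_{a_{2k}}
\end{equation}
of degree $2k$ is a Hermitian Pauli operator. For $T\subseteq[n]$ put $\bar T=\bigcup_{x\in T}\{2x-1,2x\}$, so that $P_{\bar T}=\prod_{x\in T}Z_x$. All observables below are even, meaning that they are real combinations of the $P_S$. We write $O_0=O-\tr(O)\id/D$, and $\|O\|_2$ for the Frobenius norm. Throughout,
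\begin{equation}
k'=n-k,\qquad \kappa=\min(k,k'),\qquad \lambda_k=\binom nk\Big/\binom{2n}{2k},\qquad \beta_m=4^{-m}\binom{2m}{m}.
\end{equation}
For fixed $k$ one has $\lambda_k^{-1}=\Theta(n^k)$. The letter $C$ denotes absolute constants, which may change from line to line.

Each $Q\in\mathrm O(2n)$ defines a matchgate circuit $U_Q$ by $U_Q^\dag\gamma_aU_Q=\sum_bQ_{ab}\gamma_b$. It can be implemented with $\mc O(n^2)$ nearest-neighbor gates. For Haar-random $Q$, the measurement channel $\mc M$ multiplies operators of degree $2k$ by $\lambda_k$ \cite{zhao,wan}. If measuring $U_Q\rho U_Q^\dag$ gives the outcome $\mb b\in\{0,1\}^n$, then
\begin{equation}\label{eq:X}
X(Q,\mb b)=\bra{\mb b}U_Q\mc M^{-1}(O)U_Q^\dag\ket{\mb b}
\end{equation}
is an unbiased estimator of $\tr(O\rho)$. For $O=P_S$ it equals $\lambda_k^{-1}\Pf[(Q^TC_{\mb b}Q)_{S,S}]$, where $C_{\mb b}$ is the covariance matrix of $\ket{\mb b}$, so it is efficiently computable \cite{wan}. The multi-shot protocol is given in Algorithm~\ref{algo}. As always in shadow estimation, $\rho$ and $O$ are fixed independently of the sampled circuits.

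\begin{algorithm}[H]
\caption{Multi-shot matchgate shadow estimation}\label{algo}
\begin{algorithmic}[1]
\Require $MK$ copies of $\rho$.
\For{$s=1$ \textbf{to} $M$}
\State Draw $Q_s$ from the Haar measure on $\mathrm O(2n)$.
\State Apply $U_{Q_s}$ to each of $K$ copies and record the outcomes $\mb b^{(s,1)},\dots,\mb b^{(s,K)}$.
\EndFor
\State For each observable $O$ of interest, compute $\hat O_{(s)}=K^{-1}\sum_jX(Q_s,\mb b^{(s,j)})$.
\State Return the mean $\hat O=M^{-1}\sum_s\hat O_{(s)}$, or a median of means of the $\hat O_{(s)}$.
\end{algorithmic}
\end{algorithm}

Following Ref.~\cite{zhou}, we call $M$ the setting-number and $K$ the shot-number, and define
\begin{equation}
\Gamma_1(\rho,O)=\E X^2,\qquad \Gamma_2(\rho,O)=\E_Q\big(\E[X\,|\,Q]\big)^2 .
\end{equation}
Their maxima over $\rho$ are the squared shadow-norm $\|O\|^2_{\mathrm{shadow}}$ and the squared cross-shadow-norm $\|O\|^2_{\mathrm{Xshadow}}$. Let $V(\rho,O)=\Gamma_2(\rho,O)-\tr(O\rho)^2$ be the variance of $\E[X\,|\,Q]$. The law of total variance gives \cite{zhou,helsen}
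\begin{equation}\label{eq:var}
\Var(\hat O)=\frac1{MK}\Big[\Gamma_1(\rho,O_0)-\tr(O_0\rho)^2+(K-1)V(\rho,O)\Big].
\end{equation}
Thus $V$ governs the number of circuits and $\Gamma_1$ governs the total number of shots.

\section{The general variance expression}
Write $O=\sum_So_SP_S$ and $r_S=\tr(\rho P_S)$. We collect the coefficients with $|S|=2k$ into vectors $\mb o_k,\mb r_k$ of the exterior power $\Lambda^{2k}=\Lambda^{2k}(\mathbb R^{2n})$, with orthonormal basis $\{e_S\}$. Conjugation by $U_Q$ maps them to $Q\mb o_k$ and $Q\mb r_k$, where $Q$ acts on $\Lambda^{2k}$ through its minors. Only the monomials $P_{\bar T}$ have nonzero diagonal, so
\begin{equation}\label{eq:mu}
\E[X\,|\,Q]=\sum_{k=0}^n\mu_k(Q;\mb o_k,\mb r_k),\qquad
\mu_k(Q;\mb o,\mb r):=\frac1{\lambda_k}\sum_{|T|=k}(Q\mb o)_{\bar T}(Q\mb r)_{\bar T}.
\end{equation}
The terms $k=0$ and $k=n$ do not depend on $Q$. The Hodge star $*e_S=\pm e_{S^c}$ is an isometry that commutes with $Q$ up to the sign $\det Q$. Hence
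\begin{equation}\label{eq:hodge}
\mu_k(Q;\mb o,\mb r)=\mu_{n-k}(Q;*\mb o,*\mb r),
\end{equation}
and it suffices to treat $k\le n/2$.

For $0\le j\le 2k$, the space $\Lambda^{2k}\otimes\Lambda^{2k}$ contains an irreducible $\mathrm O(2n)$-subspace $W_j$ whose Young diagram has two columns of length $j$. It is constructed in Appendix~\ref{app:spin}. Let $\Pi_j$ be the orthogonal projector onto $W_j$, and set
\begin{equation}
d(m,j)=\binom mj-\binom m{j-1},\qquad p_j=d(2n,j)\Big/\binom{2n}{2k}.
\end{equation}

\begin{theorem}\label{th:exact}
Let $1\le k\le n/2$ and $\mb o,\mb r\in\Lambda^{2k}$. For Haar-random $Q$, one has $\E\,\mu_k=\langle\mb o,\mb r\rangle$ and
\begin{equation}\label{eq:exact}
\Var_Q\,\mu_k(Q;\mb o,\mb r)=\sum_{l=1}^kt_l\,\frac{\|\Pi_{2l}(\mb o\otimes\mb r)\|^2}{p_{2l}},
\end{equation}
where
\begin{equation}\label{eq:t}
t_l=\frac{(2l+1)\beta_l}{\binom nl}\cdot\frac{(2n-4l+1)(n-l+1)}{(2n+1)(n+1)}\cdot\frac{\beta_{k-l}\beta_{k'-l}}{\beta_k\beta_{k'}} .
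\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. For an observable of a single degree, Eq.~\eqref{eq:exact} is exactly $V(\rho,O)$. This is a fourth moment of the matchgate ensemble, whereas the Clifford matchgates reproduce its first three moments \cite{wan}. The commutants for higher moments are described in Ref.~\cite{sierant}. We need only a special case of the duality of Howe \cite{howe}, which reduces the calculation to the addition of spins.

\section{Variance analysis for Majorana observables}
For a monomial, Theorem~\ref{th:exact} becomes an explicit weighted sum of squared expectation values. Fix $S$ with $|S|=2k$ and put
\begin{equation}
A_i=\sum_{|S'|=2k,\ |S\setminus S'|=i}\tr(\rho P_{S'})^2,\qquad \nu_i=\binom{2k}i\binom{2k'}i ,
\end{equation}
so that $A_i$ has $\nu_i$ terms.

\begin{prop}\label{prop:maj}
For $1\le k\le n-1$ and every state $\rho$, one has $\Gamma_1(\rho,P_S)=\lambda_k^{-1}$ and
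\begin{equation}\label{eq:maj}
V(\rho,P_S)=\sum_{l=1}^{\kappa}t_l\sum_{i=0}^{2l}\binom{2l}i\binom{2n-2l+1}i\frac{A_i}{(i+1)\nu_i}.
\end{equation}
\end{prop}

The value of $\Gamma_1$ is known \cite{zhao,wan}. To bound the $A_i$ we use an inequality of Leone and Bittel \cite{leone}. They state it for equal weights, and their proof also gives the following version.

\begin{lemma}\label{lem:LB}
For every state $\rho$ and all $x_1,\dots,x_{2n}\in[0,1]$,
\begin{equation}
\sum_{|S|\ \mathrm{even}}\tr(\rho P_S)^2\prod_{a\in S}\sqrt{x_a}\prod_{a\notin S}\sqrt{1-x_a}\ \le\ 1 .
\end{equation}
\end{lemma}

Combining Proposition~\ref{prop:maj} with Lemma~\ref{lem:LB} gives the main result.

\begin{theorem}\label{th:maj}
There is an absolute constant $C$ such that, for all $1\le k\le n-1$ and $|S|=2k$,
\begin{equation}
\|P_S\|^2_{\mathrm{Xshadow}}\le C\kappa .
\end{equation}
Consequently, for every state,
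\begin{equation}\label{eq:majvar}
\Var(\hat P_S)\le\frac1M\left[\frac1{K\lambda_k}+C\kappa\right].
\end{equation}
\end{theorem}

For fixed $k$, each circuit can therefore be run about $n^k$ times before a further shot becomes much less useful than a new circuit.

\begin{corollary}\label{co:rdm}
Let $1\le k\le n/2$ and $0<\epsilon,\delta<1$. Run Algorithm~\ref{algo} with the median of means and
\begin{equation}
M=\mc O\!\left(\frac k{\epsilon^2}\Big[k\log\frac{en}k+\log\frac1\delta\Big]\right),\qquad K=\left\lceil\frac1{k\lambda_k}\right\rceil .
\end{equation}
For every state, with probability at least $1-\delta$, it estimates all even monomials of degree at most $2k$, and hence all elements of the $k$-RDM, to accuracy $\epsilon$. The total number of shots is
\begin{equation}
MK=\mc O\big(\lambda_k^{-1}\epsilon^{-2}[k\log(en/k)+\log(1/\delta)]\big),
\end{equation}
the same bound as for single-shot matchgate shadows.
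\end{corollary}

The proofs for this section are in Appendix~\ref{app:maj}. Since Theorem~\ref{th:maj} is uniform in the degree, the same argument shows that $\mc O(n^2/\epsilon^2)$ circuits suffice for all $4^n/2$ even monomials, although the number of shots is then exponential. By Haar invariance, all these bounds hold in any orbital basis chosen independently of the circuits.

It is instructive to compare with the Clifford matchgates, for which $Q$ is a uniformly random signed permutation. There $P_S$ is diagonal in the measurement basis with probability $\lambda_k$ and has zero diagonal otherwise. Therefore $\Gamma_2=\lambda_k^{-1}\tr(\rho P_S)^2$, which has the same form as the formula of Ref.~\cite{zhou} for Pauli measurements. The two matchgate ensembles have identical single-shot variances, but for fixed $k$ their squared cross-shadow-norms differ by a factor of order $n^k$. For example, take the vacuum state and $P_S=Z_1$. The Clifford matchgates give $V=2n-2$, while Eq.~\eqref{eq:maj} gives
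\begin{equation}
V=\frac{6(n-1)}{(2n+1)(n+1)}\left[1+\frac{(2n-1)(n-1)}{3(2n-3)}\right]\ \xrightarrow{\ n\to\infty\ }\ 1 .
\end{equation}

\section{Variance analysis for general observables}
Matchgate shadows are also used for global quantities such as fidelities and overlaps with Slater determinants \cite{wan,nappi}. These involve many degrees at once, so we need a bound that is uniform in both the degree and the observable.

\begin{prop}\label{prop:gen}
For all $0\le k\le n$ and $\mb o,\mb r\in\Lambda^{2k}$,
\begin{equation}
\Var_Q\,\mu_k(Q;\mb o,\mb r)\le\frac Cn\,\|\mb o\|^2\|\mb r\|^2 .
\end{equation}
\end{prop}

Summing over the degrees gives the following result. Both proofs are in Appendix~\ref{app:gen}.

\begin{theorem}\label{th:gen}
For every even observable $O$ and every state $\rho$,
\begin{equation}\label{eq:gen}
V(\rho,O)\le\frac Cn\,\|O_0\|_2^2\,\tr(\rho^2)\qquad\text{and}\qquad V(\rho,O)\le\frac C{\sqrt n}\,\|O_0\|^2_{\mathrm{shadow}} .
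\end{equation}
If $O_0$ has a single degree, the factor $1/\sqrt n$ improves to $1/n$.
\end{theorem}

The factor $1/n$ in the first bound is sharp. Indeed, $O=Z_1$ and $\rho=(\id+Z_1)/D$ have $\|O\|_2^2\tr(\rho^2)=2$ and $V=6(n-1)/[(2n+1)(n+1)]$.

By Eq.~\eqref{eq:var}, the second bound shows that any $K\le\sqrt n$ preserves the usual guarantee $\Var(\hat O)\le C\|O_0\|^2_{\mathrm{shadow}}/(MK)$ for every even observable. For fidelities and overlaps, where $\|O_0\|_2\le1$, the first bound gives more. Running each circuit up to $n$ times adds only a constant to the bracket in Eq.~\eqref{eq:var}, and a single circuit reaches root-mean-square error $\mc O(n^{-1/2})$. For a pure Gaussian target the single-shot variance is $\mc O(\sqrt n\log n)$ \cite{wan}. So for any $\epsilon\ge n^{-1/2}$, one circuit with $\mc O(\epsilon^{-2}\sqrt n\log n)$ shots estimates that fidelity with error $\mc O(\epsilon)$. In contrast, $V$ remains of order one for stabilizer fidelities under random Clifford measurements \cite{helsen}.

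\section{Lower bounds on the setting-number}
We now ask which features of the protocol are necessary. A \emph{scheme} draws a list of $M$ circuits on $n$ qubits from any joint distribution that does not depend on the state. It runs each circuit as many times as it likes, and outputs an estimate of $\tr(\rho P_S)$ for every $|S|=2k$. We call it \emph{$\epsilon$-accurate} if, for each $\rho$ and each $S$, the error is at most $\epsilon$ with probability at least $2/3$.

A scheme is \emph{linear} if its numbers of shots are fixed in advance and each estimate has the form $\sum_{s,\mb b}f_s(\mb b)\hat p_s(\mb b)$, where $\hat p_s$ is the empirical outcome distribution of circuit $s$. The weights $f_s$ may depend on $S$ and on the whole list, and the estimate may be biased.

\begin{theorem}\label{th:low}
Let $1\le k\le n-1$ and $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] An $\epsilon$-accurate scheme with a deterministic list of matchgate circuits has $M\ge(1-\epsilon^2)/\lambda_k$.
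\item[(ii)] An $\epsilon$-accurate scheme with a random list of Clifford circuits, matchgate or not, has $M\ge1/(12\sqrt\kappa\,\lambda_k)$.
\item[(iii)] A linear scheme with a random list of matchgate circuits, whose mean squared error is at most $\epsilon^2$ for each $\rho$ and $S$, has $M\ge(1-\epsilon)^2/(\epsilon+\sqrt{\lambda_k})^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:low}. Part (ii) is the counting argument of Ref.~\cite{bonet}, adapted to random lists and all degrees. Part (iii) and Theorem~\ref{th:maj} together show that, for fixed $k$ and $\sqrt{\lambda_k}\le\epsilon\le1/2$, linear matchgate schemes need $\Theta(\epsilon^{-2})$ circuits to reach root-mean-square error $\epsilon$.

\section{Conclusion and outlook}
We have given an exact variance analysis of multi-shot matchgate shadows, which answers the fermionic question of Ref.~\cite{zhou} for the full matchgate ensemble. The factor $n^k$ in fermionic partial tomography is a necessary cost in shots, but it need not be paid in distinct circuits. For fixed $k$ and fixed accuracy the saving is exponential, and some saving remains as long as $\epsilon^{-2}\log n\ll n^k$. The guarantee is entrywise. An observable that sums many RDM elements, such as a molecular energy, should be treated with Theorem~\ref{th:exact} or Theorem~\ref{th:gen}.

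Several questions remain. First, we do not know whether the factor $\kappa$ in Theorem~\ref{th:maj} can be replaced by a constant. Second, Theorem~\ref{th:low}(iii) covers only linear estimators. A nonlinear estimator could use higher-order correlations in the same data and might need fewer circuits still. Third, it would be useful to carry the analysis over to number-conserving ensembles \cite{low,koizumi} and to bosons. Finally, one may ask how few non-Clifford matchgates, and how small a depth, suffice to keep the cross-shadow-norm bounded.

\appendix

\section{Proof of the general variance expression}
In the appendices we write $N=2n$, $q=2k$, $q'=2k'$ and $(x)_j=x(x-1)\cdots(x-j+1)$. We use the identities
\begin{equation}\label{eq:ids}
d(m,j)=\frac{(m-2j+1)\,m!}{j!\,(m-j+1)!},\qquad
\frac{\binom Nq}{\binom{N-2j}{q-j}}=\frac{(N)_{2j}}{(q)_j(q')_j},\qquad
\lambda_k\binom nk=\frac{\beta_k\beta_{k'}}{\beta_n}.
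\end{equation}
Stirling's formula gives $\beta_m=\Theta((m+1)^{-1/2})$ and, with $0^0=1$,
\begin{equation}\label{eq:stirling}
\Phi(m,i):=\frac{m^m}{i^i(m-i)^{m-i}}\le\sqrt{8(i+1)}\binom mi\qquad(0\le i\le m).
\end{equation}

\subsection{Two commuting spins}\label{app:spin}
Let $\Lambda$ be the exterior algebra of $\mathbb R^N$, complexified where needed. Let $c_a^\dag$ be exterior multiplication by $e_a$ and $c_a$ its adjoint. On $\Lambda\otimes\Lambda$ define
\begin{equation}
L_+=\sum_ac_a^\dag\otimes c_a^\dag,\qquad R_+=\sum_ac_a^\dag\otimes c_a,\qquad L_-=L_+^\dag,\qquad R_-=R_+^\dag .
\end{equation}
These operators commute with $Q\otimes Q$ for every $Q\in\mathrm O(N)$. Summands with different indices $a$ commute with each other, because each tensor factor contributes one sign.

For $B\subseteq[N]$, let $\mc V_B$ be the span of the vectors $e_S\otimes e_{S'}$ with symmetric difference $S\triangle S'=B$. These spaces are mutually orthogonal and invariant under $L_\pm$ and $R_\pm$. On $\mc V_B$ the summands act as follows.
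\begin{itemize}
\item If $a\notin B$, the $a$-th summands of $R_\pm$ vanish. Those of $L_\pm$ raise and lower a spin $1/2$, which is up when $a\in S\cap S'$.
\item If $a\in B$, the $a$-th summands of $L_\pm$ vanish. Those of $R_\pm$ raise and lower a spin $1/2$, which is up when $a\in S\setminus S'$.
\end{itemize}
So $\mc V_B$ is a system of $N$ spins with product basis $\pm e_S\otimes e_{S'}$. All signs are positive when $B=\emptyset$. The operators $L$ and $R$ are the total spins outside and inside $B$, and in particular they commute. On $\Lambda^j\otimes\Lambda^{j'}$ one has $L_z=(j+j')/2-n$ and $R_z=(j-j')/2$.

For $0\le j\le n$ let
\begin{equation}
H_j=\{v\in\Lambda^j\otimes\Lambda^j:\ R_+v=0,\ L_-v=0\}.
\end{equation}
The first condition says that $v$ has the symmetry type of the Young diagram with two columns of length $j$. The second says that $v$ is traceless. We use Weyl's theorem \cite{fulton}: the traceless tensors of a given symmetry type, whose first two columns have total length at most $N$, form an irreducible complex representation of $\mathrm O(N)$, and different types give inequivalent representations.

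For $j\le q\le n$ define $W_j=L_+^{q-j}H_j\cong H_j$. This is the subspace of $\Lambda^q\otimes\Lambda^q$ with $R$-spin zero and $L$-spin $n-j$. The $R$-singlets in $\Lambda^j\otimes\Lambda^j$ form a space of dimension
\begin{equation}
g_j=\binom Nj^2-\binom N{j+1}\binom N{j-1}=\frac{N!\,(N+1)!}{j!\,(j+1)!\,(N-j)!\,(N-j+1)!}.
\end{equation}
Counting the lowest-weight vectors of $L$ among them, with $g_{-1}=0$, gives
\begin{equation}\label{eq:dim}
\dim W_j=g_j-g_{j-1}=d(N,j)\,\frac{(N+2)!}{(j+1)!\,(N-j+2)!}.
\end{equation}

\subsection{Proof of Theorem \ref{th:exact}}\label{app:exact}
Let $z_k=\sum_{|T|=k}e_{\bar T}\otimes e_{\bar T}$, so that $\lambda_k\mu_k=\langle z_k,Q\mb o\otimes Q\mb r\rangle$. The vector $z_k$ lies in $\mc V_\emptyset$, so it is an $R$-singlet and belongs to $\bigoplus_{j=0}^qW_j$. The trivial representation $W_0$ is spanned by $\sum_{|S|=q}e_S\otimes e_S$. Therefore
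\[
\E\mu_k=\lambda_k^{-1}\langle z_k,\Pi_0(\mb o\otimes\mb r)\rangle=\langle\mb o,\mb r\rangle .
\]
The $W_j$ are irreducible and inequivalent, so Schur orthogonality gives
\begin{equation}\label{eq:schur}
\Var_Q\,\mu_k=\frac1{\lambda_k^2}\sum_{j=1}^q\frac{\|\Pi_jz_k\|^2}{\dim W_j}\,\|\Pi_j(\mb o\otimes\mb r)\|^2 .
\end{equation}

It remains to compute $\|\Pi_jz_k\|^2$. In the spin description,
\begin{equation}
\sum_{k=0}^nz_k=2^{n/2}\ket\phi^{\otimes n},\qquad\ket\phi=\frac{\ket{{\downarrow\downarrow}}+\ket{{\uparrow\uparrow}}}{\sqrt2},
\end{equation}
and $z_k$ is the component with $L_z=2k-n$. The state $\ket\phi$ is annihilated by the $y$-component of its total spin. Hence the spin-$J$ component of $\ket\phi^{\otimes n}$ is the vector $\ket{J,L_y=0}$ tensored with a vector in the multiplicity space. Call its squared norm $b_J$.

The expectation of $e^{\mathrm i\theta L_z}$ in $\ket{J,L_y=0}$ is the Legendre polynomial
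\begin{equation}\label{eq:leg}
\mathsf P_J(\cos\theta)=\sum_{s=0}^J\beta_s\beta_{J-s}\,e^{\mathrm i(2s-J)\theta}.
\end{equation}
Its expectation in $\ket\phi^{\otimes n}$ is $\cos^n\theta$, so $x^n=\sum_Jb_J\mathsf P_J(x)$. By the Legendre expansion of $x^n$, the weight $b_J$ vanishes when $n-J$ is odd, and
\begin{equation}
b_{n-2l}=\frac{(2n-4l+1)\,n!}{(2l)!!\,(2n-2l+1)!!}=\frac{(2n-4l+1)\,2^{n-2l}\,n!\,(n-l)!}{l!\,(2n-2l+1)!}.
\end{equation}
For $J=n-2l$, Eq.~\eqref{eq:leg} shows that the value $L_z=2k-n$ has probability $\beta_{k-l}\beta_{k'-l}$. Thus $\Pi_jz_k=0$ for odd $j$, and
\begin{equation}
\|\Pi_{2l}z_k\|^2=2^nb_{n-2l}\,\beta_{k-l}\beta_{k'-l}.
\end{equation}
Using Eq.~\eqref{eq:dim} and $\lambda_k^2\binom Nq=\beta_k\beta_{k'}/\beta_n$, we obtain
\begin{equation}
\frac{p_{2l}\,\|\Pi_{2l}z_k\|^2}{\lambda_k^2\dim W_{2l}}
=2^nb_{n-2l}\,\beta_n\cdot\frac{(2l+1)!\,(2n-2l+2)!}{(2n+2)!}\cdot\frac{\beta_{k-l}\beta_{k'-l}}{\beta_k\beta_{k'}}=t_l .
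\end{equation}
Inserting this in Eq.~\eqref{eq:schur} proves the theorem. \qed

\section{Proofs for Majorana observables}\label{app:maj}

\subsection{Proof of Proposition \ref{prop:maj}}
We have $\Gamma_1(\rho,P_S)=\lambda_k^{-2}\tr(\rho F)$, where
\[
F=\E_Q\sum_{\mb b}\bra{\mb b}U_QP_SU_Q^\dag\ket{\mb b}^2\;U_Q^\dag\ket{\mb b}\bra{\mb b}U_Q .
\]
Replacing $U_Q$ by $U_Q\gamma_a$ preserves the Haar measure and the squared matrix element. So $F$ commutes with every $\gamma_a$ and is a scalar. Its value is $\tr(F)/D=\E\sum_{|T|=k}(Qe_S)_{\bar T}^2=\lambda_k$, which gives $\Gamma_1=\lambda_k^{-1}$.

The quantities $t_l$ and $\nu_i$ are symmetric in $k$ and $k'$, and taking complements preserves $|S\setminus S'|$. By Eq.~\eqref{eq:hodge}, it is therefore enough to evaluate Eq.~\eqref{eq:exact} for $k\le n/2$, $\mb o=e_S$ and an arbitrary vector $\mb r$. For different $S'$, the vectors $\Pi_j(e_S\otimes e_{S'})$ lie in different spaces $\mc V_B$. Hence
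\begin{equation}
\|\Pi_j(e_S\otimes\mb r)\|^2=\sum_{S'}r_{S'}^2\,\|\Pi_j(e_S\otimes e_{S'})\|^2 .
\end{equation}

Consider a product basis state of $m$ spins with $h\le m/2$ spins up. For $0\le j\le h$, it has total spin $m/2-j$ with probability $d(m,j)/\binom mh$. Indeed, this probability is the same for all $\binom mh$ such states by permutation symmetry, and their sum is the multiplicity $d(m,j)$.

If $|S\setminus S'|=i$, then $e_S\otimes e_{S'}$ has $2i$ spins inside $B$, of which $i$ are up. It has $N-2i$ spins outside $B$, of which $q-i$ are up. Its $R$-spin is zero with probability $d(2i,i)/\binom{2i}i=1/(i+1)$. Independently, its $L$-spin is $n-j$ with probability $d(N-2i,j-i)/\binom{N-2i}{q-i}$, which is zero for $i>j$. By Eq.~\eqref{eq:ids},
\begin{equation}
\frac{\|\Pi_j(e_S\otimes e_{S'})\|^2}{p_j}=\frac{(j)_i\,(N-j+1)_i}{(i+1)\,(q)_i\,(q')_i}=\binom ji\binom{N-j+1}i\frac1{(i+1)\nu_i}.
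\end{equation}
Substituting in Theorem~\ref{th:exact} gives Eq.~\eqref{eq:maj}. \qed

\subsection{Proof of Lemma \ref{lem:LB}}
We follow Ref.~\cite{leone}. The operators $\gamma_a\otimes\gamma_a$ are commuting Hermitian involutions, so
\begin{equation}
G=\prod_{a=1}^N\big(\sqrt{1-x_a}\,\id+\mathrm i\sqrt{x_a}\,\gamma_a\otimes\gamma_a\big)
\end{equation}
is unitary. Expand the product over subsets $S$. Terms with $|S|$ odd are anti-Hermitian. For even $|S|$ one has $\prod_{a\in S}(\mathrm i\gamma_a\otimes\gamma_a)=P_S\otimes P_S$. The sum in the lemma is therefore $\mathrm{Re}\tr[(\rho\otimes\rho)G]$, which is at most $1$. \qed

We record two consequences. First take all $x_a$ equal to $x$, and then choose $x=k/n$. This gives
\begin{equation}\label{eq:total}
\sum_{k=0}^n\|\mb r_k\|^2x^k(1-x)^{n-k}\le1,\qquad\|\mb r_k\|^2\le\Phi(n,\kappa)\le4\sqrt\kappa\binom nk\quad(1\le k\le n-1).
\end{equation}
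Second, take $x_a=1-i/q$ for $a\in S$ and $x_a=i/q'$ for $a\notin S$. Every term of $A_i$ then has weight $[\Phi(q,i)\Phi(q',i)]^{-1/2}$. By Eq.~\eqref{eq:stirling},
\begin{equation}\label{eq:Ai}
A_i\le\sqrt{8(i+1)\nu_i}\qquad(0\le i\le2\kappa).
\end{equation}

\subsection{Proof of Theorem \ref{th:maj}}
Since $\Gamma_2\le V+1$, it suffices to prove $V\le C\kappa$. Eq.~\eqref{eq:majvar} then follows from Eq.~\eqref{eq:var}. Both Eq.~\eqref{eq:maj} and Eq.~\eqref{eq:Ai} are symmetric in $k$ and $k'$, so we assume $k\le k'$.

\emph{The inner sum.} Fix $1\le l\le k$, and let $G_l$ be the sum over $i$ in Eq.~\eqref{eq:maj}. Put
\begin{equation}
m=2n-2l,\qquad\tau=\frac{l(n-l)}{kk'},\qquad\text{so that}\qquad1-\tau=\frac{(k-l)(k'-l)}{kk'}\ge0 .
\end{equation}
Note that $2l\le m$. For $0\le i\le2l$,
\begin{equation}\label{eq:tau}
\frac1{\nu_i}\binom{2l}i\binom mi=\prod_{s=0}^{i-1}\frac{4l(n-l)-s(N-s)}{4kk'-s(N-s)}\le\tau^i .
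\end{equation}
Also, since $2(m+1-i)\ge m+2-i$,
\begin{equation}\label{eq:shift}
\binom mi\frac{(m+1)^2}{(m+1-i)^2(i+1)}\le\frac2{m+3}\binom{m+3}{i+1}.
\end{equation}
Write $\binom{m+1}i=\binom mi\frac{m+1}{m+1-i}$ in $G_l$, and apply Eq.~\eqref{eq:Ai} and the square roots of Eqs.~\eqref{eq:tau} and \eqref{eq:shift}. This gives
\begin{equation}
G_l\le\sqrt8\sum_{i=0}^{2l}\tau^{i/2}\binom{2l}i^{1/2}\left[\frac2{m+3}\binom{m+3}{i+1}\right]^{1/2}.
\end{equation}
Factor $\tau=uv$ with $v=l/(n-l)\le1$. The Cauchy--Schwarz inequality and $mv=2l$ give
\begin{equation}
G_l\le\sqrt8\,(1+u)^l\left[\frac{2(1+v)^{m+3}}{(m+3)v}\right]^{1/2}\le\frac8{\sqrt l}\,(1+u)^l(1+v)^{n-l}.
\end{equation}
Here $1+v=n/(n-l)$. Since $n-l\ge n/2$, we also have
\[
1+u=\frac nl\Big[1-(1-\tau)\frac{n-l}n\Big]\le\frac nl\,e^{-(1-\tau)/2}.
\]
Thus $(1+u)^l(1+v)^{n-l}\le\Phi(n,l)e^{-(1-\tau)l/2}$, and Eq.~\eqref{eq:stirling} yields
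\begin{equation}\label{eq:Gl}
G_l\le32\binom nl\exp\left[-\frac{l(k-l)(k'-l)}{2kk'}\right].
\end{equation}

\emph{The outer sum.} In Eq.~\eqref{eq:t}, use $2n-4l+1\le4(k'-l+1)$, $2n+1\ge k'$ and $\beta_j=\Theta((j+1)^{-1/2})$. Together with Eq.~\eqref{eq:Gl}, this gives
\begin{equation}
t_lG_l\le C\sqrt{\frac{lk\,(k'-l+1)}{(k-l+1)\,k'}}\;\exp\left[-\frac{l(k-l)(k'-l)}{2kk'}\right].
\end{equation}
For $l\le k/2$ the right side is at most $C\sqrt l\,e^{-l/8}$. These terms sum to at most a constant.

For $l>k/2$, put $s=k-l$ and $y_s=\sqrt{s(k'-k+s)/k'}$. Then
\begin{equation}
t_lG_l\le Ck\,\frac{y_{s+1}}{s+1}\,e^{-y_s^2/4}.
\end{equation}
From $y_s\le y_{s+1}\sqrt{s/(s+1)}$ we get $y_{s+1}/(s+1)\le2(y_{s+1}-y_s)$. Moreover, $y_{s+1}^2-y_s^2=(k'-k+2s+1)/k'\le2$ for $s\le k-1$. Hence
\begin{equation}
\sum_{k/2<l\le k}t_lG_l\le Ck\sum_{s=0}^{k-1}(y_{s+1}-y_s)\,e^{-y_{s+1}^2/4}\le Ck\int_0^\infty e^{-y^2/4}\,dy .
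\end{equation}
Adding the two ranges gives $V\le Ck$. \qed

\subsection{Proof of Corollary \ref{co:rdm}}
Since $\lambda_j/\lambda_{j+1}=(2n-2j-1)/(2j+1)$, one has $2n-1=\lambda_1^{-1}\le\lambda_j^{-1}\le\lambda_k^{-1}$ for $1\le j\le k\le n/2$. By Theorem~\ref{th:maj}, each round therefore has variance at most $Ck$ for every even monomial of degree at most $2k$. The number of these monomials is $\mc N\le(en/k)^{2k}$.

For i.i.d.\ unbiased estimates of variance at most $\sigma^2$, the median of means of $\mc O(\lceil\sigma^2/\epsilon^2\rceil\log(2\mc N/\delta))$ samples has error at most $\epsilon$ except with probability $\delta/\mc N$ \cite{huang}. A union bound gives the stated $M$. As $k\lambda_k\le1$, we have $K\le2/(k\lambda_k)$, which gives the bound on $MK$.

Finally, a product of $k$ creation and $k$ annihilation operators is an average of $4^k$ even monomials of degree at most $2k$, each multiplied by a phase. The corresponding average of estimates has error at most $\epsilon$. \qed

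\section{Proofs for general observables}\label{app:gen}

\subsection{A contraction inequality}
For $\mb o\in\Lambda^q$ and $0\le j\le q$, let $Y_j(\mb o)$ be the real matrix with entries $\langle\mb o,e_A\wedge e_B\rangle$, where $|A|=q-j$ and $|B|=j$. If $\mb o$ is viewed as a $q$-particle wave function, then $Y_j^TY_j$ is its $j$-body RDM. Frobenius-norm bounds for fixed $j$ are known \cite{christiansen,visconti}. We need one that is uniform in $j$, and obtain it from a number-conserving analogue of the argument for Lemma~\ref{lem:LB}.

\begin{lemma}\label{lem:contr}
For even $q$, $1\le j\le q$ and unit vectors $\mb o,\mb r\in\Lambda^q$,
\begin{equation}
\|Y_j(\mb o)^TY_j(\mb r)\|_2^2\le4\sqrt j\binom qj .
\end{equation}
\end{lemma}
\begin{proof}
The left side equals $\tr[Y_j(\mb o)Y_j(\mb o)^TY_j(\mb r)Y_j(\mb r)^T]$. By Cauchy--Schwarz it suffices to treat $\mb r=\mb o$. Write $Y_j=Y_j(\mb o)$.

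Regard $\mb o$ as a polynomial in $N$ anticommuting variables. In the exterior algebra with orthonormal generators $\xi_1,\dots,\xi_N,\eta_1,\dots,\eta_N$, the vector $\omega=\mb o(\xi)\wedge\mb o(\eta)$ has norm one. For real $c,s$ with $c^2+s^2=1$, so does $\omega'=\mb o(c\xi+s\eta)\wedge\mb o(c\eta-s\xi)$, because the substitution is orthogonal. The two factors expand as
\begin{align*}
\mb o(c\xi+s\eta)&=\sum_jc^{q-j}s^j\sum_{A,B}(Y_j)_{AB}\,\xi_A\wedge\eta_B,\\
\mb o(c\eta-s\xi)&=\sum_jc^{q-j}(-s)^j\sum_{A',B'}(Y_j)_{A'B'}\,\eta_{A'}\wedge\xi_{B'} .
\end{align*}
Only products with equal $j$ overlap with $\omega$. For these, since $q$ is even,
\[
\xi_A\wedge\eta_B\wedge\eta_{A'}\wedge\xi_{B'}=(-1)^j\,\xi_A\wedge\xi_{B'}\wedge\eta_{A'}\wedge\eta_B ,
\]
and the inner product of this vector with $\omega$ is $(-1)^j(Y_j)_{AB'}(Y_j)_{A'B}$. The signs cancel, so
\begin{equation}
1\ge\langle\omega,\omega'\rangle=\sum_{j=0}^qc^{2(q-j)}s^{2j}\,\|Y_j^TY_j\|_2^2 .
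\end{equation}
Taking $s^2=j/q$ gives $\|Y_j^TY_j\|_2^2\le\Phi(q,j)$, and Eq.~\eqref{eq:stirling} finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gen}}
By Eq.~\eqref{eq:hodge} we may assume $1\le k\le n/2$, and we normalize $\mb o$ and $\mb r$. Let $j=2l\le q$. The operator $L_-^{q-j}/(q-j)!$ maps $\mb o\otimes\mb r$ to the tensor with coefficient matrix $Y_j(\mb o)^TY_j(\mb r)$. It keeps components with different $L$-spin or $R$-spin orthogonal. On $W_j$, which has $L$-spin $n-j$, it lowers to the lowest weight and multiplies squared norms by $\binom{N-2j}{q-j}$. Therefore Lemma~\ref{lem:contr} and Eq.~\eqref{eq:ids} give
\begin{equation}
\frac{\|\Pi_j(\mb o\otimes\mb r)\|^2}{p_j}\le4\sqrt j\,\frac{\binom qj\binom Nq}{\binom{N-2j}{q-j}\,d(N,j)}=4\sqrt j\,\frac{(N-j+1)_j}{(q')_j}.
\end{equation}
As $q'\ge n\ge j$,
\begin{equation}
\frac{(N-j+1)_j}{(q')_j}\le2^j\prod_{s=0}^{j-1}\Big(1-\frac{j-1-s}{N-2s}\Big)\le2^je^{-j(j-1)/(2N)}\le e^{1/4}\,4^le^{-l^2/n}.
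\end{equation}
Next, $\beta_k/\beta_{k-l}=\prod_{s=k-l+1}^k(1-\frac1{2s})\ge\beta_l$, and likewise for $k'$. With $x=2l/n\le1$, we also have $\binom nl\ge x^{-l}\binom{2l}l=x^{-l}4^l\beta_l$. Thus Eq.~\eqref{eq:t} implies
\[
t_l\le(2l+1)\beta_l^{-2}(x/4)^l\le Cl^2(x/4)^l .
\]
The $l$-th term of Eq.~\eqref{eq:exact} is therefore at most $Cl^{5/2}(xe^{-x/2})^l$. On $[0,1]$ the function $xe^{-x/2}$ is at most both $x$ and $e^{-1/2}$. Using the first bound for one factor and the second for the rest gives
\begin{equation}
\Var_Q\,\mu_k\le C\sum_{l\ge1}l^{5/2}\cdot\frac{2l}n\cdot e^{-(l-1)/2}\le\frac Cn .
\end{equation}
This proves the proposition. \qed

\subsection{Proof of Theorem \ref{th:gen}}
Apply the triangle inequality for standard deviations to Eq.~\eqref{eq:mu}. Proposition~\ref{prop:gen} gives
\begin{equation}\label{eq:sumk}
V(\rho,O)\le\frac Cn\left(\sum_{k=1}^{n-1}\|\mb o_k\|\,\|\mb r_k\|\right)^2 .
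\end{equation}
We have $\sum_{k\ge1}\|\mb o_k\|^2=\|O_0\|_2^2/D$ and $\sum_k\|\mb r_k\|^2\le D\tr(\rho^2)$. The first bound in Eq.~\eqref{eq:gen} follows by Cauchy--Schwarz.

For the second bound, evaluate $\Gamma_1$ on the maximally mixed state. The outcome $\mb b$ is then uniform, and Parseval's identity gives
\begin{equation}\label{eq:mixed}
\|O_0\|^2_{\mathrm{shadow}}\ge\Gamma_1(\id/D,O_0)=\sum_{k\ge1}\lambda_k^{-2}\,\E\sum_{|T|=k}(Q\mb o_k)_{\bar T}^2=\sum_{k\ge1}\lambda_k^{-1}\|\mb o_k\|^2 .
\end{equation}
By the Beta integral and Eq.~\eqref{eq:ids},
\[
\int_0^1\frac{x^k(1-x)^{k'}}{\pi\sqrt{x(1-x)}}\,dx=\frac{\beta_k\beta_{k'}}{\binom nk}=\beta_n\lambda_k .
\]
Integrating the first inequality of Eq.~\eqref{eq:total} against this probability density gives $\sum_k\lambda_k\|\mb r_k\|^2\le1/\beta_n\le C\sqrt n$. Cauchy--Schwarz in Eq.~\eqref{eq:sumk}, with weights $\lambda_k$, now proves the second bound.

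Finally, for a single degree with $1\le k\le n-1$, the second inequality of Eq.~\eqref{eq:total} gives $\lambda_k\|\mb r_k\|^2\le4\sqrt\kappa\,\beta_k\beta_{k'}/\beta_n\le C$. Eqs.~\eqref{eq:sumk} and \eqref{eq:mixed} then give the factor $1/n$. \qed

\section{Proof of the lower bounds}\label{app:low}
For a list of matchgate circuits, let $\Sigma$ be the orthogonal projector in $\Lambda^{2k}$ onto the span of the vectors $Q_s^Te_{\bar T}$ with $s\in[M]$ and $|T|=k$. Its rank is at most $M\binom nk$, so
\begin{equation}\label{eq:avg}
\binom{2n}{2k}^{-1}\sum_{|S|=2k}\|\Sigma e_S\|^2\le M\lambda_k .
\end{equation}

\emph{Part (i).} We may assume $M\lambda_k<1$. Choose $S$ with $\|\Sigma e_S\|^2\le M\lambda_k$, and let $\mb w=e_S-\Sigma e_S$ and $\Delta=\sum_{S'}w_{S'}P_{S'}$. The operator $\Delta$ is traceless and has zero diagonal in each of the $M$ bases. It satisfies $\tr(\Delta P_S)=D\|\mb w\|^2$, and its trace norm obeys $\|\Delta\|_1\le\sqrt D\|\Delta\|_2=D\|\mb w\|$.

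Let $\Delta_\pm$ be its positive and negative parts. The states $\rho_\pm=2\Delta_\pm/\|\Delta\|_1$ give identical outcome distributions for every circuit in the list, while
\[
\tr[(\rho_+-\rho_-)P_S]\ge2\|\mb w\|\ge2\sqrt{1-M\lambda_k}.
\]
With positive probability, the output of an $\epsilon$-accurate scheme is within $\epsilon$ of both expectation values. Hence $\sqrt{1-M\lambda_k}\le\epsilon$.

\emph{Part (ii).} In a Clifford basis, each $P_S$ is either diagonal or has zero diagonal. Applying Eq.~\eqref{eq:total} to one basis state shows that at most $4\sqrt\kappa\binom nk$ monomials of degree $2k$ are diagonal. So for some $S$, the probability $p$ that $P_S$ is diagonal in at least one basis of the list satisfies $p\le4\sqrt\kappa M\lambda_k$.

Outside this event, the two states $(\id\pm P_S)/D$ give identically distributed data. An estimate with error less than $1$ identifies the sign. Averaging over the two states gives $2/3\le p+(1-p)/2$, that is, $p\ge1/3$.

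\emph{Part (iii).} By Eq.~\eqref{eq:avg}, some $S$ satisfies $\E\|\Sigma e_S\|^2\le M\lambda_k$, where the expectation is over the list. Given the list, the mean of the estimate for $P_S$ is $\tr(\rho F)$, where
\[
F=\sum_{s,\mb b}f_s(\mb b)\,U_{Q_s}^\dag\ket{\mb b}\bra{\mb b}U_{Q_s}=\sum_{|S'|\ \mathrm{even}}w_{S'}P_{S'} .
\]
The vector $\mb w$ of its degree-$2k$ coefficients satisfies $\Sigma\mb w=\mb w$. By Jensen's inequality,
\begin{equation}\label{eq:mse}
\E\big(\tr[\rho(F-P_S)]\big)^2\le\epsilon^2\qquad\text{for every state }\rho .
\end{equation}
Averaging Eq.~\eqref{eq:mse} over the two states $(\id\pm P_S)/D$ gives $\E(w_S-1)^2\le\epsilon^2$, and so $\E w_S\ge1-\epsilon$.

Now average Eq.~\eqref{eq:mse} over a Haar-random pure Gaussian state, drawn independently of the list. Its distribution is invariant under changing the sign of any one $\gamma_a$, so $\E\,r_{S'}r_{S''}=0$ for $S'\ne S''$. It is also invariant under permutations, and $\|\mb r_k\|^2=\binom nk$, so $\E\,r_{S'}^2=\lambda_k$ for $|S'|=2k$. Thus $\lambda_k\E\|\mb w-e_S\|^2\le\epsilon^2$. By Cauchy--Schwarz,
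\begin{equation}
1-\epsilon\le\E\langle\mb w,\Sigma e_S\rangle\le\Big(1+\frac\epsilon{\sqrt{\lambda_k}}\Big)\sqrt{M\lambda_k}=\big(\epsilon+\sqrt{\lambda_k}\big)\sqrt M ,
\end{equation}
which completes the proof of Theorem~\ref{th:low}. \qed

\end{document}
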